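# Beyond the Flattest Minimum: Implicit Regularization Enhancement Generalizes Through Its Noisy Curvature Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Regularization Enhancement (IRE; Wang et al., 2024) raises the learning rate of the coordinates that a one-sample estimate of the Hessian diagonal declares flat. It was designed as a faster route to the flat minima that the base optimizer already prefers. We prove that the practical algorithm can reach different and far better solutions. Consider noisy $k$-sparse regression in dimension $d$, with $n\le d^{1/20}$ samples and a diagonal network of any depth $L\ge3$. On top of label-noise SGD, IRE reaches a near-interpolator with excess risk $\tilde O(\sigma^2k/n)$, which is minimax up to logarithms. It does so in polynomial time and without small initialization. It needs $\tilde O(k^4)$ samples with a fixed mask size, and $O(k\log^3d)$ with a growing one. In the same setting the base optimizer converges to the flattest minimum, which is essentially the zero predictor. For a fixed mask size, the randomness of the curvature estimate is essential: when the estimate is replaced by its mean, the mask can freeze and IRE fails too.

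## 1 Introduction

Overparameterized networks have many minimizers, and the optimizer decides which one is returned. A leading account of this choice is that gradient noise slowly reduces the trace of the Hessian along the manifold of minimizers (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022).

Wang et al. (2024) proposed IRE to speed up this motion, and observed better test accuracy on many benchmarks. Their theory treats an idealized version with an exact spectral projector. On top of sharpness-aware minimization (SAM), that version follows the *same* sharpness-reducing dynamics at a higher speed. Their experiments use a different object: a coordinate mask, chosen from a noisy estimate of the Hessian diagonal. This leaves their main question open. *Does the practical algorithm provably improve generalization, and if so, is speed the reason?*

**Our contributions** are as follows.

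- We show that the mask changes the regularizer. For deep diagonal networks, SGD-IRE with a frozen mask converges globally, in polynomial time, to the minimizer of a *weighted* Hessian trace (Theorem 4.1).
- We prove an end-to-end generalization guarantee for practical IRE, including its discontinuous mask and its one-sample estimator. The risk is nearly minimax (Theorem 4.2). With a growing mask the sample size is nearly optimal too (Theorem 4.3).
- We show that this gain is not an acceleration effect, because the flattest minimum itself fails. Fixed-size IRE with the *exact* Fisher diagonal also fails (Theorem 4.4). For constant $k$, the separation is between $O(\log^4d)$ samples and more than $d^{1/20}$.

### 1.1 Related works

**Implicit sharpness regularization.** At depth two, label noise yields sparse recovery (HaoChen et al., 2021; Li et al., 2022) and low-rank recovery (Stéphanovitch and Stromme, 2026). Ding et al. (2024) and Gatmiry et al. (2023) study how depth changes the flattest solution. In deep diagonal networks the trace acts like an $\ell_p$ penalty with $p>1$, and Donhauser et al. (2022) analyze such interpolators. The failure of the flattest minimum is therefore expected. We prove it to make the comparison exact.

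**Curvature-dependent learning rates.** Li, Wen and Lyu (2025) derive the small-step dynamics of adaptive methods with smooth preconditioners and show that preconditioning changes the regularizer. Their framework does not cover a discontinuous mask drawn from a single sample. Zhu et al. (2026) develop flat-direction enhancement for faster optimization. The estimator used by IRE comes from Sophia (Liu et al., 2023), where it is chosen for its low cost. We know of no earlier proof that its variance can improve generalization.

**Optimal interpolation.** The minimax risk of sparse regression is of order $\sigma^2k\log(d/k)/n$ (Raskutti et al., 2011). The minimum-$\ell_1$ interpolator only achieves $\sigma^2/\log(d/n)$ (Wang, Donhauser and Yang, 2022). Muthukumar et al. (2020) construct near-optimal interpolators explicitly, as a sparse fit plus a dense correction. Our solutions have this form.

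The closest result is by Zhou and Ge (2023). They obtain risk $O(\sigma^2k\log^5d/n)$ by gradient descent on a two-layer diagonal network with a skip connection. They use a small initialization, nonzero coefficients of order one, and $n=\tilde\Omega(k^4)$. Theorem 4.3 removes the first two conditions and needs only $n=\tilde\Omega(k)$, although it requires a larger $d$ relative to $n$.

**Greedy selection.** The regularizer in Section 2 is a curvature analogue of the trimmed lasso (Bertsimas et al., 2017). The mask dynamics resemble matching pursuit with replacement (Jain et al., 2011). Our proof of Theorem 4.3 adapts the forward-greedy argument of Shalev-Shwartz et al. (2010).

### 1.2 Notations

We write $[t]^a=\operatorname{sign}(t)|t|^a$, and $\|\cdot\|$ for the Euclidean or spectral norm. For $T\subset[d]$, the vector $\beta_T$ agrees with $\beta$ on $T$ and vanishes elsewhere, and $Z_T$ is the column submatrix of $Z$. The constants $C,c>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the depth $L$. The notation $\tilde O$ also hides powers of $\log d$. Throughout, $d$ exceeds a constant depending on $L$.

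## 2 An Illustration: What the Mask Regularizes

This section is an informal guide, and the proofs do not rely on it.

Let $T$ be the set of $s$ coordinates declared sharp. We call $T$ the *mask*. IRE multiplies the gradient by the diagonal matrix
$$
(D_T)_{jj}=1\quad(j\in T),\qquad (D_T)_{jj}=1+\kappa\quad(j\notin T).
$$

**A trimmed trace.** Freeze $T$ and substitute $\theta=D_T^{1/2}\theta'$. Then SGD-IRE becomes plain SGD in $\theta'$. Label noise therefore reduces $\operatorname{Tr}(D_TH)$, where $H$ is the Hessian in $\theta$. Choosing $T$ by the exact diagonal minimizes the same quantity over $T$:
$$
\min_{|T|=s}\operatorname{Tr}(D_TH)=\operatorname{Tr}H+\kappa\sum_{j>s}H_{(j)},\tag{1}
$$
where $H_{(1)}\ge H_{(2)}\ge\cdots$ are the sorted diagonal entries. For large $\kappa$, this favors minima whose curvature is *concentrated* on $s$ coordinates.

**Why the exact diagonal gets stuck.** In a depth-$L$ diagonal network with coefficients $\beta_j$, the entry $H_{jj}$ scales as $|\beta_j|^{2-2/L}$. The exponent exceeds one, so the trace spreads the fit thinly over all $d$ coordinates. With a mask, the coordinates in $T$ take their least-squares values and only the residual is spread. Even an irrelevant coordinate in $T$ is then much sharper than every coordinate outside, so it stays in $T$.

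**Why a noisy diagonal does not.** The one-sample estimate multiplies $H_{jj}$ by a squared Gaussian, which is occasionally very small. A coordinate then leaves $T$ at a rate proportional to $H_{jj}^{-1/2}$, that is, to $|\beta_j|^{-(1-1/L)}$. Its replacement tends to correlate strongly with the residual.

This suggests charging $|\beta_j^*|^{1-1/L}$ for each true coefficient missing from $T$. Every well-fitted true coordinate then contributes about the same expected loss, whatever its size. We show that the gains outweigh these losses down to the noise level.

## 3 The Practical IRE Algorithm

**Setting 3.1.** Fix an integer $L\ge3$ and let $Ck\log d\le n\le d^{1/20}$. We observe
$$
y_a=\langle x_a,\beta^*\rangle+\sigma\tilde\zeta_a,\qquad a\in[n],
$$
with independent $x_a\sim\mathcal N(0,I_d)$ and $\tilde\zeta_a\sim\mathcal N(0,1)$. The support $S$ of $\beta^*$ has at most $k$ elements, $\|\beta^*\|\le1$, and $\sigma\in[1/d,1]$. The model is
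$$
f(x;\theta)=\langle x,\phi(\theta)\rangle,\qquad \phi(t)=[t]^L+\varepsilon t,\qquad\varepsilon=d^{-20},
$$
with $\phi$ applied entrywise. The training loss and the excess risk are
$$
\mathcal L(\theta)=\frac1{2n}\sum_a(f(x_a;\theta)-y_a)^2,\qquad\mathcal R(\theta)=\|\phi(\theta)-\beta^*\|^2 .
$$

This is a depth-$L$ diagonal network with tied weights and a weak skip connection. The skip connection lets weights cross zero.

Let $X$ have rows $x_a^\top$. Put $Z=X/\sqrt n$, with columns $z_j$, and let $c_j=\|z_j\|^2$. Put $\zeta=\sigma\tilde\zeta/\sqrt n$ and $\bar y=y/\sqrt n=Z\beta^*+\zeta$. The manifold of minimizers is $\mathcal M=\{\theta:Z\phi(\theta)=\bar y\}$.

**The base optimizer** is SGD with label noise. Each step draws $a$ uniformly from $[n]$ and $\xi$ uniformly from $\{\pm1\}$, and uses the loss $\ell(\theta)=\frac12(f(x_a;\theta)-y_a-\xi)^2$.

**The one-sample estimator.** Following Wang et al. (2024, Eq. (6)), we resample labels from the model and square the batch gradient. For the squared loss the resampled labels are $f(x_a;\theta)+\hat\xi_a$, with a fresh $\hat\xi\sim\mathcal N(0,I_n)$. Take the training set as the batch, and let $\hat{\mathcal L}$ be the loss on these labels. Then
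$$
h=n\,\nabla\hat{\mathcal L}\odot\nabla\hat{\mathcal L},\qquad h_j=\phi'(\theta_j)^2g_j^2,\qquad g_j:=z_j^\top\hat\xi .\tag{2}
$$
The mean $c_j\phi'(\theta_j)^2$ is the exact Fisher diagonal, which equals the Hessian diagonal on $\mathcal M$. Wang et al. state the sampled estimator for cross-entropy and remark that the Fisher matrix can be used directly for the squared loss. We analyze both choices.

**Algorithm.** Start at $\theta^{(0)}$. For each block $i=1,2,\dots$:

1. Draw $h$ at $\theta^{(i-1)}$. Let $T_i$ index its $s_i$ largest entries, breaking ties by index.
2. Run $K$ steps of $\theta\leftarrow\theta-\eta D_{T_i}\nabla\ell(\theta)$, and call the result $\theta^{(i)}$.

With constant $s_i=s$, this is Algorithm 1 of Wang et al. (2024) with $\gamma=1-s/d$.

## 4 Theoretical Guarantees for Practical IRE

### 4.1 Theoretical setups

Lemma A.1 defines an event $\mathcal G$ of probability at least $1-C/d$. It depends only on $(X,\tilde\zeta)$. Statements made on $\mathcal G$ hold for all admissible $\beta^*$ simultaneously, and their probabilities refer to the randomness of the algorithm.

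**Theorem 4.1 (Convergence within a block).** There are numbers $\tau$ and $\eta_0^{-1}$, both of the form $d^{O(1)}$, such that the following holds on $\mathcal G$. Let $D$ be diagonal with entries in $[1,1+d^4]$. Then $\operatorname{Tr}(D\nabla^2\mathcal L)$ has a unique minimizer $\theta^\circ$ on $\mathcal M$. Let $\eta\le\eta_0$, $K=\lceil\tau/\eta^2\rceil$ and $\|\theta_0\|_\infty\le d$. After $K$ steps of $\theta\leftarrow\theta-\eta D\nabla\ell(\theta)$,
$$
\mathbb P\big(\|\theta_K-\theta^\circ\|_\infty>d^{-20}\big)\le d^{-20}.
$$

From now on $\eta$ and $K$ are as in this theorem, $\|\theta^{(0)}\|_\infty\le d$, and $\kappa=d^4$ unless stated otherwise. With $\eta=\eta_0$, all running times below are polynomial in $d$. In the two positive results $\theta^{(0)}$ may depend on the data, so a warm-up phase is allowed.

### 4.2 Theoretical results

The table summarizes the results at a constant confidence level.

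| Algorithm | Sample size | Excess risk |
|---|---|---|
| Label-noise SGD, or the flattest minimum (Thm 4.4) | up to $d^{1/20}$ | at least $\Vert\beta^*\Vert^2-o(1)$ |
| IRE, exact diagonal, fixed size, constant initialization (Thm 4.4) | up to $d^{1/20}$ | at least $\Vert\beta^*\Vert^2-o(1)$ |
| IRE, one-sample estimate, fixed size (Thm 4.2) | $Ck^4\log^4d$ | $O(\sigma^2k\log^4d/n)$ |
| IRE, one-sample estimate, growing size (Thm 4.3) | $Ck\log^3d$ | $O(\sigma^2k\log^3d/n)$ |

#### 4.2.1 IRE with a fixed mask size: A near-minimax risk

**Theorem 4.2.** Let $\delta\in(0,1/2)$, $n\ge Ck^4\delta^{-3}\log^4d$ and $s_i=2k$. Let $d^3\le N\le d^{10}$, and let $I$ be uniform on $[N]$ and independent of the run. On $\mathcal G$, with probability at least $1-\delta$,
$$
\mathcal L(\theta^{(I)})\le d^{-30},\qquad\mathcal R(\theta^{(I)})\le\frac{C\sigma^2k\log^4d}{\delta^3\,n}.
$$

The bound holds at a typical block, so it needs no early stopping. It also needs no lower bound on the nonzero coefficients.

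#### 4.2.2 IRE with a growing mask: A near-optimal sample size

**Theorem 4.3.** Let $s_i=i$ and $N=\lceil C'k\log^2d\rceil$ for a suitable constant $C'$. Let $n\ge Ck\log^3d$ and $\delta\in(0,1)$. On $\mathcal G$, with probability at least $1-\delta-1/n$,
$$
\mathcal L(\theta^{(N)})\le d^{-30},\qquad\mathcal R(\theta^{(N)})\le\frac{C\sigma^2k\log^3d}{\delta\, n}.
$$

#### 4.2.3 Without the mask or without its noise: An exponential separation

**Theorem 4.4.**

(i) On $\mathcal G$, the minimizer $\theta^\circ$ of $\operatorname{Tr}\nabla^2\mathcal L$ on $\mathcal M$ satisfies $\|\phi(\theta^\circ)\|\le d^{-1/3}$. If $\kappa=0$, then with probability at least $1-d^{-10}$ the same bound holds for $\theta^{(i)}$, for all $1\le i\le d^{10}$.

(ii) Fix $\beta^*$ and $\sigma\ge1/n$, let $s_i=2k$, and let $\theta^{(0)}$ be a multiple of the all-ones vector. Replace $h$ by its mean. With probability at least $1-C/n$ over the data and the run, for all $1\le i\le d^{10}$,
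$$
T_i=T_1,\qquad\|\phi(\theta^{(i)})-\beta^*\|\ge\|\beta^*\|-d^{-1/3}.
$$

**Remark 4.5 (The source of the gain).** Take $k$ constant and $\sigma=\|\beta^*\|=1$. Practical IRE reaches risk $0.01$ with $O(\log^4d)$ samples. Any method that converges to the flattest minimum has risk $1-o(1)$, even with $d^{1/20}$ samples. No acceleration of the usual sharpness-reducing flow can therefore give Theorem 4.2. In part (ii), only the estimator differs from Theorem 4.2.

## 5 Conclusion

In deep diagonal networks, practical IRE acts as a randomized variable-selection method. The mask changes the implicit regularizer, and the noise in the curvature estimate moves the mask between the fixed points of the exact rule. Together they give nearly minimax generalization where the flattest minimum learns nothing.

Our results use injected label noise and polynomially large $\kappa$ and $K$, well beyond the values used in practice. We have not optimized the exponents. Two questions remain: whether a fixed mask size also succeeds with $\tilde O(k)$ samples, and whether the mechanism persists when the mask is refreshed every few steps.

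---

# Appendix

## A Preliminary Lemmas

**Additional notations.** Put
$$
q=\frac{L-1}{L}\in[\tfrac23,1),\qquad b=\frac L{L-2}\in(1,3],\qquad\omega=qb\in(1,2].
$$
Let $\mu=C_1\sqrt{\log d/n}$ with $C_1$ large, and let $\bar s=\lfloor1/(20\mu^2)\rfloor$. The constant in Setting 3.1 is chosen so that $3k\le\bar s$. We write $\Pi_J$ for the orthogonal projection onto the column span of $Z_J$.

**Lemma A.1 (The event $\mathcal G$).** With probability at least $1-C/d$, the following hold.

- (G1) $ZZ^\top\succeq I$, and $\|Z_J^\top Z_J-I\|\le\mu\sqrt{|J|}/2$ whenever $|J|\le\bar s$.
- (G2) $\|Z^\top\zeta\|_\infty\le\mu\sigma$ and $0.9\sigma\le\|\zeta\|\le1.1\sigma$.
- (G3) There is $m\in[d/(2n^2),d]$ such that, for all unit vectors $u$ and all $|T|\le\bar s$,
$$
\Big\|\sum_{j\notin T}z_j\,[z_j^\top u/c_j]^b-mu\Big\|\le Cn^{-7}m .
$$

*Proof.* The singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to $X^\top$, and to each $X_J$ with $t^2=C|J|\log d$. A union bound gives (G1). Gaussian and chi-square tail bounds give (G2).

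For (G3), condition on the values $c_j$, which lie in $[1/2,2]$ with probability $1-C/d$. The directions of the $z_j$ remain independent and uniform. By symmetry, the sum over all $j\in[d]$ has mean $mu$, where
$$
m=\sum_jc_j^{(1-b)/2}\,\mathbb E|e_1|^{b+1}
$$
and $e$ is uniform on the unit sphere. Since $2<b+1\le4$, we have $n^{-2}\le\mathbb E|e_1|^{b+1}\le n^{-1}$. This gives the range of $m$.

Each summand has norm at most $2$ and is $C$-Lipschitz in $u$. Apply Hoeffding's inequality to $u$ in a $1/d$-net and to test directions in a $1/2$-net. With probability $1-1/d$, the deviation is uniformly at most $C\sqrt{nd\log d}\le Cn\sqrt d$. Removing the indices in $T$ costs at most $2n$. Finally, $n\sqrt d/m\le2n^3/\sqrt d\le2n^{-7}$. ∎

We work on $\mathcal G$ below. For $|J|\le\bar s$, the eigenvalues of $Z_J^\top Z_J$ lie in $[1/2,2]$. Also $|z_i^\top z_j|\le\mu$ for $i\ne j$, and $\|\bar y\|\le3$. Since $\|\Pi_J\zeta\|^2\le2|J|\mu^2\sigma^2\le\sigma^2/10$,
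$$
\|(I-\Pi_J)\zeta\|\ge\sigma/2\qquad(|J|\le\bar s).\tag{3}
$$

**Lemma A.2 (The weighted trace).** Let $D=\operatorname{diag}(D_j)$ have entries in $[1,1+d^4]$. Then $\operatorname{Tr}(D\nabla^2\mathcal L)$ has a unique minimizer $\theta^\circ$ on $\mathcal M$. It satisfies $\|\theta^\circ\|_\infty\le d^2$ and, for some $\lambda$ with $\|\lambda\|\le d^{O(1)}$,
$$
D_jc_j\phi''(\theta_j^\circ)=z_j^\top\lambda\qquad(j\in[d]).\tag{4}
$$

*Proof.* The map $\phi$ is an increasing bijection of $\mathbb R$. Define $\psi$ by $\psi(\phi(t))=\phi'(t)^2$. In the variable $\beta=\phi(\theta)$, the problem is to minimize $\sum_jD_jc_j\psi(\beta_j)$ subject to $Z\beta=\bar y$.

The derivative $\psi'(\phi(t))=2\phi''(t)=2L(L-1)[t]^{L-2}$ is strictly increasing. So the objective is strictly convex and coercive, and (4) is its Lagrange condition. The least-norm interpolant has norm at most $3$, so the minimum is at most $Cd^5$. This bounds $\theta^\circ$. Then (4) and $ZZ^\top\succeq I$ bound $\lambda$. ∎

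The next lemma says that the minimizer performs least squares on the mask. Outside the mask, its curvature ranks the coordinates by their correlation with the residual.

**Lemma A.3 (The minimizer for a given mask).** Let $\kappa=d^4$ and $|T|+k\le\bar s$. Let $\theta^\circ$ be the minimizer for $D_T$, and put
$$
\beta^\circ=\phi(\theta^\circ),\qquad\Delta=\beta^*-\beta_T^\circ,\qquad\rho=\bar y-Z\beta^\circ_T=Z\Delta+\zeta .
$$
Let $\|\theta-\theta^\circ\|_\infty\le d^{-20}$ and $a_j=\phi'(\theta_j)/L$. Then:

(a) $\sigma/2\le\|\rho\|\le C$, $\ \|\theta^\circ\|_\infty\le C$, and $\|\beta^\circ_{T^c}\|_\infty\le Cn^2\|\rho\|/d$.

(b) $|z_j^\top\rho|\le Cn^{-7}\|\rho\|$ for $j\in T$. Consequently $\|\rho\|^2\le(1+Cn^{-13})\|\bar y-Z\beta\|^2$ for every $\beta$ supported on $T$.

(c) $a_j=|\beta_j^\circ|^q+O(d^{-13})$ for all $j$. For $j\notin T$ there is $t_j=z_j^\top\rho/c_j+O(n^{-7}\|\rho\|)$ with
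$$
a_j=\Theta(1)\,(\|\rho\|/m)^q\,(|t_j|/\|\rho\|)^\omega+O(d^{-13}).
$$

(d) $\mathcal L(\theta)\le d^{-30}$ and $\|\phi(\theta)-\beta^*+\Delta\|\le Cn^2\|\rho\|/\sqrt d$.

*Proof.* The bound $\|\rho\|\ge\sigma/2$ is (3) with $J=S\cup T$. After rescaling $\lambda$, condition (4) reads
$$
[\theta_j^\circ]^{L-2}=z_j^\top\lambda/c_j\ \ (j\notin T),\qquad[\theta_j^\circ]^{L-2}=(1+\kappa)z_j^\top\lambda/c_j\ \ (j\in T).\tag{5}
$$
Here $\lambda\neq0$ because $\bar y\ne0$. Put $u=\lambda/\|\lambda\|$.

Every $\beta_j^\circ$ has the sign of $z_j^\top\lambda$. Hence, by (G3),
$$
3\|\lambda\|\ge\lambda^\top Z\beta^\circ\ge\sum_{j\notin T}(z_j^\top\lambda)[z_j^\top\lambda/c_j]^b\ge m\|\lambda\|^{b+1}/2 .
$$
Thus $m\|\lambda\|^b\le6$, and $|\theta_j^\circ|^L\le C\|\lambda\|^b\le1$ for $j\notin T$.

Since $\rho=Z\beta^\circ_{T^c}$, (G3) also gives $\rho=m\|\lambda\|^b(u+O(n^{-7}))+O(\varepsilon d)$. The last term is negligible against $n^{-7}\|\rho\|$. Therefore
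$$
\|\rho\|=(1+O(n^{-7}))\,m\|\lambda\|^b,\qquad\rho/\|\rho\|=u+O(n^{-7}).\tag{6}
$$
It follows that $\|\rho\|\le C$ and $\|\beta_T^\circ\|\le\sqrt2\|\bar y-\rho\|\le C$. Off $T$ we get $|\beta_j^\circ|\le C\|\rho\|/m+\varepsilon$. This proves (a).

By (6), $\|\lambda\|\ge\min(1,\|\lambda\|^b)\ge cd^{-2}$. For $j\in T$, (5) then gives $|z_j^\top u|\le C/(\kappa\|\lambda\|)\le Cd^{-2}$. With (6) this proves the first claim of (b). The second follows from $\|\Pi_T\rho\|^2\le Cn^{-13}\|\rho\|^2$ and $(I-\Pi_T)\rho=(I-\Pi_T)\bar y$.

For (c), note that $a_j=|\theta_j^\circ|^{L-1}+O(d^{-20})$ and $|\theta_j^\circ|^L=|\beta_j^\circ|+O(\varepsilon)$. Off $T$, put $t_j=\|\rho\|z_j^\top u/c_j$. Then $|\theta_j^\circ|^{L-1}=(\|\lambda\|^b)^q(|t_j|/\|\rho\|)^\omega$, and (6) applies.

Part (d) follows from (a), $\|Z\|\le\sqrt{2d}$ and $\|\phi(\theta)-\beta^\circ\|\le Cd^{-19}$. ∎

## B Proof of Theorem 4.1

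We use a mirror potential, as is standard for diagonal networks (Woodworth et al., 2020). We correct it in the manner of a perturbed test function (Kushner, 1984), so that the fast residual dynamics cancel.

Write $\beta=\phi(\theta)$, $\beta^\circ=\phi(\theta^\circ)$, and
$$
r=Z(\beta-\beta^\circ),\qquad J=Z\operatorname{diag}(\phi'(\theta)),\qquad G=JDJ^\top .
$$
One step is $\theta^+=\theta-\eta DJ^\top w$ with $w=(nr_a-\sqrt n\,\xi)e_a$, where $e_a$ is the $a$-th basis vector. We have $\mathbb Ew=r$ and $\mathbb Eww^\top=I+n\operatorname{diag}(r\odot r)$.

**Step I. The potentials.** Define
$$
V(\theta)=\sum_j\frac1{D_j}\int_{\theta_j^\circ}^{\theta_j}\frac{\phi(t)-\beta_j^\circ}{\phi'(t)}\,dt\ge0,\qquad U(\theta)=\tfrac12r^\top G^{-1}r .
$$
There is $P_0=d^{O(1)}$ with $V(\theta_0)\le P_0$. For $|t|\ge2d^2$, the integrand has absolute value at least $|t|/(2L)$. We can therefore choose a box $\mathcal Q=[-Q,Q]^d$, with $d\le Q\le d^{O(1)}$, outside which $V\ge(P_0+3)d^{22}$.

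Below, $P$ is a power of $d$ that may increase from line to line. Its exponent depends only on $L$. On $2\mathcal Q$, the bounds $\phi'\ge\varepsilon$ and $ZZ^\top\succeq I$ give
$$
P^{-1}I\preceq G\preceq PI,\qquad P^{-1}\|\theta-\theta^\circ\|^2\le V\le P\|\theta-\theta^\circ\|^2 .
$$
Since $\phi'''$ is locally Lipschitz, $U$ and $V$ have $P$-Lipschitz Hessians there. A step from $\mathcal Q$ has length at most $P\eta$, so it stays in $2\mathcal Q$.

**Step II. The one-step drift.** For $\theta\in\mathcal Q$, write $\mathcal DF=\mathbb E[F(\theta^+)\mid\theta]-F(\theta)$. For $F\in\{U,V\}$, Taylor's formula gives
$$
\mathcal DF=-\eta\nabla F^\top DJ^\top r+\frac{\eta^2}2\operatorname{Tr}(\nabla^2F\,DJ^\top JD)+O\big(P(\eta^2\|r\|^2+\eta^3)\big).
$$
The derivatives of $V$ are explicit. For $U$ we have $\nabla U=J^\top G^{-1}r+O(P\|r\|^2)$ and $\nabla^2U=J^\top G^{-1}J+O(P\|r\|)$. Put $\mathcal E=P(\eta\|r\|^3+\eta^2\|r\|+\eta^3)$. Then
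$$
\begin{aligned}
\mathcal DV&=-\eta\|r\|^2+\frac{\eta^2}2\Big(\operatorname{Tr}G-\sum_jD_jc_j(\beta_j-\beta_j^\circ)\phi''(\theta_j)\Big)+O\big(P(\eta^2\|r\|^2+\eta^3)\big),\\
\mathcal DU&=-\eta\|r\|^2+\frac{\eta^2}2\operatorname{Tr}G+O(\mathcal E).
\end{aligned}
$$
In particular, $\mathcal DV\le P\eta^2$.

By (4), $\sum_jD_jc_j(\beta_j-\beta_j^\circ)\phi''(\theta_j^\circ)=\lambda^\top r=O(P\|r\|)$. The inequality $|[x]^a-[x']^a|\ge2^{1-a}|x-x'|^a$, valid for $a\ge1$, gives
$$
\sum_jD_jc_j(\beta_j-\beta_j^\circ)\big(\phi''(\theta_j)-\phi''(\theta_j^\circ)\big)\ge c\|\theta-\theta^\circ\|_\infty^{2L-2}\ge2(V/P_1)^{L-1}
$$
for a fixed $P_1=d^{O(1)}$. Subtracting the two drifts,
$$
\mathcal D(V-U)\le-\eta^2(V/P_1)^{L-1}+O(\mathcal E).\tag{7}
$$

Next, $r^+-r=-\eta Gw+O(P\eta^2)$. Expanding the fourth power and using Young's inequality gives
$$
\mathcal D\|r\|^4\le-\eta\|r\|^4/P+P\eta^3.\tag{8}
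$$
Define
$$
W=V-U+\eta^{-1/2}\|r\|^4+P_2\eta^{1/2}.
$$
Since $U\le P\|r\|^2$, we can choose $P_2=d^{O(1)}$ so that $W\ge V$ on $2\mathcal Q$.

Observe that
$$
\eta\|r\|^3=(\eta^{1/2}\|r\|^4)^{3/4}(\eta^{5/2})^{1/4},\qquad\eta^2\|r\|=(\eta^{1/2}\|r\|^4)^{1/4}(\eta^{5/2})^{3/4}.
$$
Young's inequality therefore absorbs $\mathcal E$, and (7) and (8) yield
$$
\mathcal DW\le-\eta^2(V/P_1)^{L-1}-\eta^{1/2}\|r\|^4/P+P\eta^{5/2}.\tag{9}
$$

**Step III. Confinement.** Let $t_{\rm ex}$ be the exit time from $\mathcal Q$, and let $t_1=\lceil\eta^{-3/2}\rceil$. Since $\mathcal DV\le P\eta^2$, for small $\eta$ we have $\mathbb EV(\theta_{t_1\wedge t_{\rm ex}})\le P_0+1$. Hence $\mathbb P(t_{\rm ex}\le t_1)\le d^{-22}$.

Iterating (8) gives $\mathbb E[\|r_{t_1}\|^4;t_{\rm ex}>t_1]\le P\eta^2$. Thus $\mathbb E[W(\theta_{t_1});t_{\rm ex}>t_1]\le P_0+2$. By (9), the total drift of $W$ from $t_1$ to $K\wedge t_{\rm ex}$ is at most $KP\eta^{5/2}$. This is at most $1$ when $\eta\le(2\tau P)^{-2}$. As $W\ge V$, Markov's inequality gives $\mathbb P(t_1<t_{\rm ex}\le K)\le d^{-22}$.

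**Step IV. Convergence.** For $\alpha\in(0,1)$ and $x\ge0$ we have $x^{L-1}\ge\alpha^{L-2}x-\alpha^{L-1}$. Put $\chi=\alpha^{L-2}/P_1$. For $\eta\le1/P$, (9) implies
$$
\mathcal DW\le-\eta^2\chi W+\eta^2\alpha^{L-1}+P\eta^{5/2}.
$$
Since $K-t_1\ge K/2$,
$$
\mathbb E[W(\theta_K);t_{\rm ex}>K]\le e^{-\chi\tau/2}(P_0+2)+P_1\alpha+P\eta^{1/2}/\chi .
$$
Choose $\alpha^{-1}$, then $\tau$, then $\eta_0^{-1}$ as sufficiently large powers of $d$. Because $\|\theta-\theta^\circ\|^2\le PW$, we obtain $\mathbb E[\|\theta_K-\theta^\circ\|^2;t_{\rm ex}>K]\le d^{-61}$. Markov's inequality and Step III finish the proof. ∎

We call a block *accurate* if it ends within $d^{-20}$ of its minimizer in the $\ell_\infty$ norm. By Lemma A.3(a), an accurate block in the runs below ends in $[-d,d]^d$. So Theorem 4.1 applies again to the next block.

## C Proof of Theorem 4.2

By (2), a refresh of the mask ranks the coordinates by their *scores* $a_j|g_j|$. Fix $\Gamma=C_2\sqrt{\log d}$ so that the event $\mathcal B=\{\max_j|g_j|>\Gamma\}$ has probability at most $d^{-20}$. Put
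$$
\Lambda=C_0(\log d/\delta)^{3/2},\qquad\nu=\Lambda\mu\sigma,
$$
where $C_0$ is large. The sample-size assumption lets us assume
$$
\mu k^2\Lambda\le c_0\tag{10}
$$
with $c_0$ small. The constants in Lemma C.1 and in Steps I–IV below do not depend on $C_0$ or $c_0$.

For a mask $T$ of size $2k$, define
$$
M=\max_{j\notin T}|\beta_j^*|,\qquad\Psi(T)=\sum_{j\notin T,\ |\beta_j^*|>12\mu\sigma}|\beta_j^*|^q\in[0,k].
$$
Call $T$ *good* if $M\le\nu$, and *bad* otherwise. We keep the notation of Lemma A.3.

**Lemma C.1.** We have $\|\rho\|\le C(\sqrt kM+\sigma)$. There is a nonnegative vector $v$ with $\|v\|\le C\mu kM$ such that $|\Delta_j|\le v_j+3\mu\sigma$ for $j\in T$. Moreover, with $E=C_3\mu(kM+\sigma)$ for a constant $C_3\ge1$,
$$
|\Delta_j|\le E\quad(j\in T),\qquad|t_j-\beta_j^*|\le E\quad(j\notin T).
$$

*Proof.* The first bound is Lemma A.3(b) with $\beta=\beta_T^*$. On $T$,
$$
\Delta_T=(Z_T^\top Z_T)^{-1}\big(Z_T^\top\rho-Z_T^\top\zeta-Z_T^\top Z\beta^*_{T^c}\big).
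$$
Since $k\mu$ is small, the inverse has $\ell_\infty$ operator norm at most $2$. The first two terms thus contribute at most $\mu(M+\sigma)+2\mu\sigma$ to each entry. By (G1), the third has Euclidean norm at most $C\mu\sqrt k\cdot\sqrt kM$. This gives $v$ and the bound on $T$.

For $j\notin T$ we have $\Delta_j=\beta_j^*$, and
$$
|z_j^\top\rho/c_j-\Delta_j|\le2\mu(\|\Delta\|_1+\sigma)\le C\mu(kM+\sigma).
$$
The error $O(n^{-7}\|\rho\|)$ in $t_j$ is smaller still. ∎

**Lemma C.2 (Drift of the mask).** There is $B\ge kd^{-3}$, independent of $T$, with the following property. After an accurate block with mask $T$, the next mask $T'$ satisfies
$$
\mathbb E\,\Psi(T')-\Psi(T)\le\begin{cases}B&\text{if $T$ is good},\\-8B/\delta&\text{if $T$ is bad}.\end{cases}
$$
The expectation is over the fresh vector $\hat\xi$.

*Proof.* **Step I. The scale of the outside scores.** Put
$$
\bar M=\max(M,\nu),\qquad A=(\|\rho\|/m)^q(\bar M/\|\rho\|)^\omega,\qquad A_0=(\sigma/m)^q(\nu/\sigma)^\omega\ge d^{-3}.
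$$
By (10), $\sqrt k\,\nu\le\sigma$ and
$$
\mu\bar M\le E\le2C_3\bar M/\Lambda .\tag{11}
$$
Lemmas A.3(a) and C.1 give $\sigma/2\le\|\rho\|\le C\sigma\bar M/\nu$. Since $\omega>q$, it follows that
$$
A\ge cA_0\ \text{ always},\qquad A\le CA_0\ \text{ if $T$ is good}.\tag{12}
$$
In particular, the $O(d^{-13})$ terms in Lemma A.3(c) are negligible below. Since $|t_j|\le2\bar M$, we have $a_j\le CA$ for all $j\notin T$.

Also $M\le\|\Delta\|\le\sqrt2(\|\rho\|+\|\zeta\|)$, so $\bar M\le C\|\rho\|$. With (11), this gives $A\le C(\bar M/m)^q\le C(m\mu)^{-q}E^q\le E^q/k$.

Define
$$
p=\min\Big(1,\sum_{j\in T}A/a_j\Big).
$$
At least $k$ indices of $T$ lie outside $S$. Each has $|\beta_j^\circ|\le E$, and hence $a_j\le2E^q$. Therefore
$$
p\ge kA/(2E^q)\ge cd^{-3}.\tag{13}
$$

**Step II. Losses.** An index $j\in T$ can leave only if its score is at most some outside score. Off $\mathcal B$, this requires $|g_j|\le CA\Gamma/a_j$. Thus
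$$
\mathbb P(j\notin T')\le CA\Gamma/a_j+d^{-20},\qquad\mathbb P(T'\ne T)\le C\Gamma p .\tag{14}
$$

Only indices $j\in T$ with $|\beta_j^*|>12\mu\sigma$ can increase $\Psi$. Call such an index *well fitted* if $|\Delta_j|\le|\beta_j^*|/2$. In that case $a_j\ge c|\beta_j^*|^q$. By (14), the well-fitted indices increase $\Psi$ by at most $CkA\Gamma$ in expectation.

Each remaining index has $v_j\ge|\beta_j^*|/4>3\mu\sigma$. If $T$ is good there are none, because $\|v\|\le C\mu k\nu\le Cc_0\mu\sigma$. If $T$ is bad, Hölder's inequality, $q\ge2/3$ and (10) bound their total weight by
$$
\sum_{j\in T}(4v_j)^q\le Ck^{1-q/2}(\mu kM)^q\le C(\mu k^2M)^q\le C(M/\Lambda)^q .
$$
They can leave only when $T'\ne T$. Moreover, for bad $T$, (11) and (13) give $kA\le Cp(M/\Lambda)^q$. The expected increase of $\Psi$ from all departures is therefore at most
$$
B:=CkA_0\Gamma\ \text{ if $T$ is good},\qquad C\Gamma p(M/\Lambda)^q\ \text{ if $T$ is bad}.\tag{15}
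$$
This settles the good case.

**Step III. Gains.** Let $T$ be bad, and pick $j_*\notin T$ with $|\beta^*_{j_*}|=M$. Then $|t_{j_*}|\ge M/2$, so $a_{j_*}\ge cA$. For a small constant $c_1\in(0,1)$ and $j\in T$, set
$$
\Sigma=\sum_{l\in T}\frac{a_{j_*}}{a_l},\qquad x_j=\frac{c_1a_{j_*}}{a_j\max(1,\Sigma)},\qquad F_j=\{|g_j|\le x_j,\ 1\le|g_{j_*}|\le2\}.
$$
By (G1), any two distinct entries of $g$ have a joint density that is at most $C$ everywhere and at least $c$ on $[-2,2]^2$. Since $\sum_jx_j=c_1\min(1,\Sigma)$, the Bonferroni inequality gives
$$
\mathbb P\Big(\bigcup_jF_j\setminus\mathcal B\Big)\ge c\sum_jx_j-C\Big(\sum_jx_j\Big)^2-d^{-20}\ge cp .
$$

On this event, some score in $T$ is strictly below the score of $j_*$. The mask must change, so an outside index $l$ of maximal score enters it. Its score is at least $a_{j_*}$, which gives $a_l\ge cA/\Gamma$. By Lemma A.3(c) and $\omega\ge1$, we get $|t_l|\ge cM/\Gamma$. Since $\Lambda/\Gamma$ is large, (11) then yields $|\beta_l^*|\ge cM/\Gamma>12\mu\sigma$.

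The expected decrease of $\Psi$ from arrivals is thus at least $cp(M/\Gamma)^q$.

**Step IV. Comparison.** We have
$$
(\Lambda/\Gamma)^q\ge(\Lambda/\Gamma)^{2/3}\ge cC_0^{2/3}\,\Gamma/\delta .
$$
For large $C_0$, the gain in Step III is at least twice the loss in (15). By (11), (12) and (13), the net drift is at most
$$
-cp(M/\Gamma)^q\le-ckA\Big(\frac M{\Gamma E}\Big)^q\le-ckA_0(\Lambda/\Gamma)^q\le-8B/\delta .\qquad∎
$$

**Completion of the proof.** Let $\mathcal A_i$ be the event that the first $i$ blocks are accurate. Since $\Psi\ge0$, Lemma C.2 gives
$$
\mathbb E[\Psi(T_{i+1});\mathcal A_{i+1}]\le\mathbb E[\Psi(T_i);\mathcal A_i]+B-\frac{8B}\delta\,\mathbb P(\mathcal A_i,\ T_i\text{ bad}).
$$
Sum over $i\le N$, and use $\Psi\le k\le NB$. This yields $\mathbb P(\mathcal A_I,\ T_I\text{ bad})\le\delta/4$. By Theorem 4.1, $\mathbb P(\mathcal A_N^c)\le d^{-10}$. This is at most $\delta/2$, because $\delta^{-3}\le n\le d$.

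So with probability at least $1-\delta$, block $I$ is accurate and its mask is good. Then $\|\Delta\|^2\le k\nu^2+2kE^2\le Ck\nu^2$ and $\|\rho\|\le C\sigma$. Lemma A.3(d) gives the loss bound and
$$
\mathcal R(\theta^{(I)})\le Ck\nu^2+Cn^4\sigma^2/d\le\frac{C\sigma^2k\log^4d}{\delta^3n}.\qquad∎
$$

## D Proof of Theorem 4.3

The sample-size assumption ensures $N+k\le\bar s$. Put $F=N\mu^2\sigma^2$. For a mask $T$ with $|T|\le N$, define
$$
Y=\|\rho\|^2-\|\zeta\|^2+9F=\|Z\Delta\|^2+2\zeta^\top Z\Delta+9F .
$$
By (G2), $|\zeta^\top Z\Delta|\le\sqrt{2F}\|\Delta\|$. Hence
$$
\|\Delta\|^2/4+F\le Y\le3\|\Delta\|^2+17F,\qquad\|\rho\|^2\le CnY.\tag{16}
$$

Consider a refresh from $T$ to $T'$ after an accurate block, and let $\Gamma$ be as in Appendix C. Call the refresh *regular* if $\max_j|g_j|\le\Gamma$ and $\min_{j\in T}|g_j|\ge n^{-3}$. It fails to be regular with probability at most $CNn^{-3}+d^{-20}$.

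**Step I. A regular refresh makes a greedy step.** Since $|T'|=|T|+1$, an outside index $l$ of maximal score enters. Any $j\in T\setminus T'$ has a score no larger. By Lemma A.3(c), this implies $|\beta_j^\circ|^q\le Cn^4(\|\rho\|/m)^q$, and so
$$
|\beta_j^\circ|\le Cn^6\|\rho\|/m\le Cn^{-12}\|\rho\|.
$$
Apply Lemma A.3(b) to $T'$, with the comparison vector $\beta^\circ_{T\cap T'}+(z_l^\top\rho/c_l)e_l$. The new residual satisfies
$$
\|\rho'\|^2\le(1+Cn^{-11})\|\rho\|^2-(z_l^\top\rho)^2/2 .
$$
By (16),
$$
Y'\le(1+Cn^{-10})Y-(z_l^\top\rho)^2/2.\tag{17}
$$

**Step II. The step is large above the noise level.** Suppose $Y\ge113F$. Then $\|\Delta\|^2\ge32F$ and $Y\le4\|\Delta\|^2$. Consequently
$$
\rho^\top Z\Delta\ge\|\Delta\|^2/2-\sqrt{2F}\|\Delta\|\ge\|\Delta\|^2/4 .
$$
By Lemma A.3(b) and (16), the indices in $T$ contribute at most $Cn^{-6}\|\Delta\|^2$ to the left side. The remaining nonzero terms are indexed by $S\setminus T$. So some $j_*\notin T$ has $|z_{j_*}^\top\rho|\ge\|\Delta\|/(5\sqrt k)$.

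With probability at least $c$, the refresh is regular and $|g_{j_*}|\ge1$. Then $a_l\ge a_{j_*}/\Gamma$, and Lemma A.3(c) gives $|t_l|\ge c|t_{j_*}|/\Gamma$. The additive errors in that lemma are negligible here, since $a_{j_*}/\Gamma\ge d^{-3}$ and $n^{-7}\|\rho\|\le n^{-6}\sqrt Y$. Thus $(z_l^\top\rho)^2\ge cY/(k\log d)$.

**Step III. Iteration.** Combining Step II with (17), for every value of $Y$ we have
$$
\mathbb E[Y';\text{regular}]\le\Big(1-\frac c{k\log d}\Big)Y+\frac{CF}{k\log d}.
$$
Let $\mathcal A$ be the event that all $N$ blocks are accurate and all refreshes between them are regular. Then $\mathbb P(\mathcal A^c)\le1/n$.

Initially $Y\le C$, and $F\ge d^{-3}$. For large $C'$, the recursion gives $\mathbb E[Y_N;\mathcal A]\le CF$. Markov's inequality, (16) and Lemma A.3(d) now prove the theorem, because $F\le C\sigma^2k\log^3d/n$. ∎

## E Proof of Theorem 4.4

(i) The matrices $I$ and $D_\emptyset=(1+d^4)I$ define the same minimizer. For $T=\emptyset$ we have $\Delta=\beta^*$. Lemma A.3(d) therefore gives $\|\phi(\theta)\|\le Cn^2/\sqrt d\le d^{-1/3}$ at every $\theta$ within $d^{-20}$ of that minimizer. Apply Theorem 4.1 with $D=I$ to each block.

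(ii) At a constant initial vector, the exact diagonal is proportional to $(c_j)_j$. So $T=T_1$ is a function of $X$, and it is uniformly distributed over the sets of size $2k$. It is disjoint from $S$ with probability at least $1-2k^2/d$.

Condition on an $X$ satisfying (G1). Each entry of the least-squares vector $\hat\beta=(Z_T^\top Z_T)^{-1}Z_T^\top\bar y$ is Gaussian, with variance at least $\sigma^2/(2n)\ge1/(2n^3)$. Hence $\min_{j\in T}|\hat\beta_j|\ge n^{-4}$ with probability at least $1-Ckn^{-5/2}$.

On $\mathcal G$, Lemma A.3(b) gives $\|\beta_T^\circ-\hat\beta\|\le Cn^{-6}$. Together with Lemma A.3(a), this shows
$$
|\beta_j^\circ|\ge n^{-4}/2\quad(j\in T),\qquad|\beta_j^\circ|\le Cn^{-18}\quad(j\notin T).
$$
By Lemma A.3(c), after an accurate block every entry $L^2c_ja_j^2$ of the exact diagonal on $T$ exceeds every entry off $T$. The next mask is therefore $T$ again.

All of the first $d^{10}$ blocks are accurate with probability at least $1-d^{-10}$, and then the mask never changes. Since $T\cap S=\emptyset$, we have $\|\Delta\|\ge\|\beta^*\|$. Lemma A.3(d) gives the stated lower bound. ∎
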